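# Saturated A-B Testing: Constant-Factor Optimal Designs for $n-p$ Concurrent Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider running $m$ A-B tests concurrently on $n$ subjects with $p$ covariates, when the response is additive in the treatments and linear in the covariates. At most $n-p$ effects can be identified, and the experiment is *saturated* when $m=n-p$. Our main contribution is a randomized polynomial-time algorithm that, for every full-rank covariate matrix, finds a saturated design within a universal constant factor of optimal under the A-, D- or E-criterion. For general $m$ it loses a factor $O(\min\{n-p-m+1,\log n\})$, and a constant factor for the A- or E-criterion is NP-hard. The algorithm rests on a rounding theorem that preserves every eigenvalue of the information matrix up to a constant. For Gaussian covariates we also quantify the value of optimization at saturation. The best efficiency for the worst-estimated contrast has order $n$ offline, and order $m^2/n$ when subjects are assigned sequentially and $m\ge\sqrt n$. Any design that ignores the covariates has expected efficiency at most $n/p$.

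## 1. Introduction

A visitor to a large website is rarely enrolled in only one A-B test. The headline, the layout and the ranking algorithm may all be under test at once, and one outcome is recorded for the combination shown (Tang et al., 2010). The effects are separated afterwards by a regression that also adjusts for the visitor's covariates.

For a single test, Bhat, Farias and Moallemi (2015) showed that optimizing the allocation can be far better than randomizing it. With $n$ subjects and $p$ Gaussian covariates, randomization has efficiency of order $n-p$. A semidefinite program achieves order $n$, even when $p=n-1$. They leave open the case of more than two alternatives. We study the $2^m$ alternatives generated by $m$ concurrent tests, which raises three difficulties:

1. **Competing Tests:** Each test is a covariate for the others. A good allocation for one test cannot be reused, since two tests with the same allocation cannot be told apart.

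2. **Saturation:** Drawing the $m$ allocations independently also fails. As $m+p$ approaches $n$, the design matrix becomes square and is typically close to singular. Hadamard matrices solve this problem when there are no covariates, but they cannot be tailored to a given sample of subjects.

3. **Sequential Arrivals:** The last subjects determine whether a square design is well conditioned. Their covariates are unknown when almost all of the assignments are made.

### 1.1. This Paper

We work in the additive linear model and make the following contributions.

1. **A constant-factor algorithm at saturation.** For every full-rank covariate matrix and $m=n-p$, we approximate the A-, D- and E-optimal designs within a universal constant (Theorem 2). For general $m$ the factor is $O(\min\{n-p-m+1,\log n\})$. For the A- and E-criteria, some unbounded loss is unavoidable unless NP-hard problems are tractable (Theorem 3). The saturated problem is thus easier than the general one.

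2. **A rounding theorem for all eigenvalues.** For every $n\times m$ matrix $V$ of rank $m$ and every correlation matrix $Y$, we find $X\in\{\pm1\}^{n\times m}$ with
$$V^\top XX^\top V\succeq c\,m\,V^\top YV$$
(Theorem 1). Classical semidefinite rounding preserves a trace. Here a matrix inequality is preserved, using the fewest sign vectors that rank permits in general.

3. **The value of optimization.** For any full-rank covariates, $n-p$ tests can be run together so that every contrast has efficiency at least $c(n-p)$. Up to a constant, this is what randomization gives to one test run alone. For Gaussian covariates the guarantee improves to $cn$ (Theorem 4). For Gaussian covariates we also bound the sequential optimum from both sides (Theorem 5). At saturation with $m\ge\sqrt n$, the results are:

| Allocation | Efficiency of the worst contrast |
|---|---|
| independent of the covariates | at most $n/p$ in expectation |
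| optimal sequential | order $m^2/n$ in probability |
| optimal offline | order $n$ with high probability |

For $m=p=n/2$, a sequential policy therefore gains a factor of order $n$ over every randomized or precomputed design that ignores the covariates. Our constants are universal, but the proofs make them far too poor for direct use. The results concern orders of growth.

### 1.2. Related Literature

The closest work is Bhat et al. (2015), which treats $m=1$. Its offline guarantee is the $2/\pi$ rounding theorem of Nesterov (1998), an algorithmic form of the little Grothendieck inequality. Allocation of several treatments in the presence of covariates goes back at least to Harville (1974). Branson et al. (2016) study rerandomization for factorial experiments. Pukelsheim (2006) is a reference for the optimality criteria.

Approximation algorithms for optimal design usually select runs from an explicit list. Allen-Zhu et al. (2021) obtain near-optimal designs when the number of runs is a large multiple of the number of parameters. When the two numbers are equal, the A-criterion has an integrality gap as large as the dimension (Nikolov et al., 2019). Our problem makes one choice per subject, and Bansal and Xu (2026) prove hardness for A- and E-design under general partition constraints of this kind. We exploit the fact that each choice ranges over a cube. Our relaxation for $m<n-p$ follows the treatment of rank constraints in Nikolov (2015).

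Saturated designs without covariates originate with Plackett and Burman (1946). Dong and Rudelson (2024) constructed well-conditioned sign matrices of every order. Alexeev et al. (2025) obtained condition number $1+o(1)$ by rounding flat orthogonal matrices. These results concern the case $V=Y=I$ of Theorem 1. For general $V$, restricted invertibility (Bourgain and Tzafriri, 1987; Spielman and Srivastava, 2012) supplies a proportion of the $m$ columns, with a constant that vanishes as the proportion tends to one. For general convex bodies, some loss is necessary at a full basis (Szarek, 1990).

Our proof borrows three ideas. Entrywise power series of correlation matrices appear in Krivine (1979). Lemma 2 is the barrier argument of Batson et al. (2012), applied to random vectors as in Srivastava and Vershynin (2013). Lemma 3 is the algorithmic form, due to Beigi et al. (2025), of the transport inequality of Talagrand (1996).

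**Related but Distinct Problems.** Online vector balancing (Fiedler et al., 2026) and covariate-adaptive randomization in growing dimension (Tao and Zhang, 2026) control a signed sum of covariates. At saturation the relevant quantity is instead the smallest singular value of the whole design.

## 2. Model

### 2.1. Setup

Subject $k\in\{1,\dots,n\}$ has covariates $Z_k\in\mathbb R^p$ and receives treatments $x_k\in\{\pm1\}^m$, one sign per test. The response is
$$y_k=x_k^\top\theta+Z_k^\top\kappa+\epsilon_k,$$
where $\theta\in\mathbb R^m$ and $\kappa\in\mathbb R^p$ are unknown. The errors are i.i.d., centered and independent of the design. We normalize their variance to one. Let $X$ and $Z$ have rows $x_k^\top$ and $Z_k^\top$.

**Assumption 1.** *$Z$ has rank $p$, its first column is $\mathbf 1$, and $1\le m\le n-p$.*

Assumption 1 holds throughout. We write
$$d\triangleq n-p,\qquad r\triangleq d-m+1,$$
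so that saturation means $r=1$. Some results also use the following.

**Assumption 2.** *$Z_k=(1,g_k)$, where the $g_k$ are i.i.d. $N(0,\Sigma)$ and $\Sigma\succ0$ is known.*

Only the column space of $Z$ will matter, so in proofs we take $\Sigma=I$ and write $Z=[\mathbf 1,G]$.

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s_{\min}(W)=\min_{|z|=1}|Wz|$. Eigenvalues are listed in decreasing order. A *correlation matrix* is positive semidefinite with unit diagonal. The letters $c,C$ denote positive universal constants that may change from line to line. Running times are expected times in a real-number model with Gaussian sampling and elementary functions.

### 2.2. Optimization Problem

Let $P=UU^\top$ be the orthogonal projection onto $\ker Z^\top$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns. The least squares estimator $\hat\theta$ has covariance $M(X)^{-1}$, where
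$$M(X)\triangleq X^\top PX .$$
The efficiency of test $j$ is $\mathrm{Eff}_j(X)\triangleq1/\mathrm{Var}(\hat\theta_j)$, taken to be zero if $M(X)$ is singular. The efficiency of the worst contrast is
$$\mathrm{Eff}(X)\triangleq\min_{|a|=1}\frac1{\mathrm{Var}(a^\top\hat\theta)}=\lambda_m(M(X)).$$

A *criterion* is a symmetric, concave, nondecreasing and continuous function $\Phi:\mathbb R_+^m\to\mathbb R_+$ that is homogeneous of degree one. The harmonic mean, the geometric mean and the minimum are the A-, D- and E-criteria. The *offline problem* is
$$(P1)\qquad\text{maximize }\ \Phi\big(\lambda(M(X))\big)\quad\text{subject to }\ X\in\{\pm1\}^{n\times m}.$$
In the *sequential problem* (P2), the row $x_k$ may depend only on $Z_1,\dots,Z_k$ and independent randomness, and the goal is to make $\mathrm{Eff}(X)$ large.

### 2.3. Problem Interpretation

The matrix $Y=XX^\top/m$ is a correlation matrix that records how similarly each pair of subjects is treated. The nonzero eigenvalues of $M(X)$ are those of $m\,U^\top YU$. It is easy to optimize over all correlation matrices $Y$. The difficulty is to realize a given $Y$ with only $m$ allocations, without losing any direction.

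### 2.4. Upper Bounds on Efficiency

**Proposition 1.** *For every $X$ and $j$, $\mathrm{Eff}(X)\le \mathrm{Eff}_j(X)\le n$. Under Assumption 2, if $X$ is independent of $Z$, then*
$$\mathbb E\,[\mathrm{Eff}_j(X)]\le \frac{nr}{r+p-1}.$$
*At saturation this bound is $n/p$.*

**Proof.** When $M(X)$ is invertible, $\mathrm{Eff}_j$ is the squared distance from column $j$ of $X$ to the span of the other columns of $[X,Z]$. This gives the first claim.

For the second, condition on $X$. We may assume that $[\mathbf 1,X]$ has full rank. Projecting away $\mathbf 1$ and the other columns of $X$ leaves a space of dimension $n-m=r+p-1$. In this space the columns of $G$ span a uniformly random subspace of dimension $p-1$. Its orthogonal complement retains, on average, a fraction $r/(r+p-1)$ of the squared length of any fixed vector. ∎

## 3. The Offline Optimization Problem

We first state the rounding theorem and its consequences. Its proof is in Section 3.3.

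### 3.1. Approximation Algorithm for (P1)

**Theorem 1.** *Let $V\in\mathbb R^{n\times m}$ have rank $m$, and let $Y$ be an $n\times n$ correlation matrix. A randomized polynomial-time algorithm finds $X\in\{\pm1\}^{n\times m}$ such that*
$$V^\top XX^\top V\ \succeq\ c\,m\,V^\top YV .$$

We apply this to the following relaxation:
$$
\begin{aligned}
(P1\text{-}R)\qquad\text{maximize }\ &\Phi(\mu)\\
\text{subject to }\ &\sum_{i=k+1}^m\mu_i\le\sum_{i=k+1}^d\lambda_i(m\,U^\top YU),\qquad 0\le k<m,\\
&\mu_1\ge\dots\ge\mu_m\ge0,\qquad Y\text{ a correlation matrix}.
\end{aligned}
$$
Any design $X$ gives the feasible point $Y=XX^\top/m$, $\mu=\lambda(M(X))$. Sums of smallest eigenvalues are concave and semidefinite representable. Thus (P1-R) is a convex program, and it is tractable for the A-, D- and E-criteria.

**Theorem 2.** *For every criterion $\Phi$ and every feasible point $(\mu,Y)$ of (P1-R), a randomized polynomial-time algorithm finds a design with*
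$$\Phi\big(\lambda(M(X))\big)\ \ge\ \frac{c\,\Phi(\mu)}{\min\{r,\log n\}}.$$
*In particular, for $m=n-p$ and every $Z$, the A-, D- and E-optimal designs can be approximated within a universal constant factor in randomized polynomial time.*

At saturation the algorithm simply applies Theorem 1 with $V=U$. The general case is proved in Appendix A. It cannot be improved to a constant factor, as Appendix B shows.

**Theorem 3.** *When $m$ is part of the input, it is NP-hard to approximate the value of (P1) within any constant factor, for either the A- or the E-criterion.*

Theorem 1 also has a geometric consequence, which fails for general normed spaces (Szarek, 1990).

**Corollary 1.** *Every $m$-dimensional subspace of real $L_1$ has Banach–Mazur distance at most $C\sqrt m$ from $\ell_\infty^m$.*

**Proof.** By approximation, assume that the norm is $\|Vz\|_1$. Choose coordinates so that the minimum-volume ellipsoid containing $V^\top[-1,1]^n$ is the unit ball. Then $\|Vz\|_1\le|z|$. The contact points are images of sign vectors, so John's theorem gives a correlation matrix with $V^\top YV=I/m$. Theorem 1 gives $|X^\top Vz|^2\ge c|z|^2$. Hence
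$$\sqrt{c/m}\,\|Vz\|_1\le\|X^\top Vz\|_\infty\le\|Vz\|_1 .\qquad∎$$

### 3.2. Optimal Allocations vs. Randomized Allocations

Define $\rho(Z)\triangleq\min\{\|y\|_1: Z^\top y=0,\ |y|=1\}$. When $p=n-1$, Bhat et al. (2015) show that $\rho(Z)^2$ is the optimal efficiency of a single test. The same quantity gives a guarantee for all $d$ tests together.

**Theorem 4.** *For every $Z$ and $m\le d$, a randomized polynomial-time algorithm finds a design with*
$$\mathrm{Eff}(X)\ge c\max\{d,\rho(Z)^2\}.$$
*Under Assumption 2, $\mathrm{Eff}(X)\ge cn$ with probability at least $1-Ce^{-cn}$.*

**Proof.** Deleting columns cannot decrease $\mathrm{Eff}$, so take $m=d$. By the minimax theorem,
$$\max_Y\lambda_d(U^\top YU)=\min_{\Omega\succeq0,\ \mathrm{tr}\,\Omega=1}\ \max_Y\ \mathrm{tr}(\Omega\,U^\top YU).$$
Every such $\Omega$ satisfies $\Omega\succeq vv^\top/d$ for some unit vector $v$. Taking $Y=xx^\top$ with $x=\mathrm{sign}(Uv)$ shows that the value is at least $\rho(Z)^2/d$. Taking $Y=I$ shows that it is at least $1$. Now apply Theorem 1 with $V=U$.

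Under Assumption 2, either $d\ge n/2$, or $\ker G^\top$ is a uniformly random subspace of dimension at most $3n/4$. In the second case, the theorem of Kashin (1977) states that, with probability $1-Ce^{-cn}$, every $y$ in this subspace has $\|y\|_1\ge c\sqrt n\,|y|$. ∎

By Proposition 1, the order $n$ is optimal. At saturation, the gain over any design that ignores the covariates is at least of order $p$.

### 3.3. Proof of Theorem 1

We first construct a fractional design, with entries in $[-\frac12,\frac12]$. Rounding all of its entries independently would add more noise than there is signal. We therefore round a small fraction of the columns at a time. After a bounded number of rounds, the directions still to be covered are spread over many subjects. On those directions the signal can be amplified above the noise.

We use three standard estimates (Vershynin, 2018; Rudelson and Vershynin, 2013). Let $A\in\mathbb R^{n\times q}$ be fixed. Let $\Xi\in\mathbb R^{n\times k}$ have independent centered entries, each either standard normal or bounded by $2$.

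* **(R1)** For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.
* **(R2)** $\|A^\top\Xi\|\le C_0\|A\|\sqrt{q+k}$ with probability at least $1-e^{-q-k}$.
* **(R3)** If the entries have unit variance and $k\le\gamma_0\|A\|_F^2/\|A\|^2$, then $\frac12\|A\|_F\le s_{\min}(A^\top\Xi)\le\|A^\top\Xi\|\le2\|A\|_F$ with probability at least $1-e^{-2k}$.

Here $C_0$ and $\gamma_0\le\frac14$ are universal. Estimates (R2) and (R3) follow from the Hoeffding and Hanson–Wright inequalities on a net.

**The fractional design.** Write $\circ$ for the entrywise product, which preserves positive semidefiniteness. Call a correlation matrix $K$ *stable* if $K\circ K\preceq8K$. By induction, a stable $K$ satisfies $K^{\circ j}\preceq8^{j-1}K$.

**Lemma 1.** *For every correlation matrix $R$, the matrix $f(R)\triangleq\sum_{j\ge1}\frac{R^{\circ j}}{j(j+1)}$ is stable, and $f(R)\succeq R/2$.*

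**Proof.** The coefficients $a_j=1/(j(j+1))$ sum to one, and $a_1=\frac12$. If $j\ge l/2$, then $a_j\le4a_l$. Hence $\sum_{i+j=l}a_ia_j\le8a_l$. Compare $f(R)\circ f(R)$ with $8f(R)$ term by term. ∎

Entrywise, $f(t)=1+(1-t)\log(1-t)/t$, so $f(R)$ is easy to compute.

**Lemma 2.** *Let $y(g)$ be a vector-valued function of a standard Gaussian vector $g$. Suppose that $\Omega=\mathbb E[yy^\top]$ satisfies $\Omega\preceq I$ and $\mathrm{tr}\,\Omega\le q$, and let $\eta\in(0,1)$. There are explicit sets $\mathcal G_1,\dots,\mathcal G_q$ of Gaussian measure at least $1-\eta$, with $\mathcal G_j$ depending on previously chosen points $g_i\in\mathcal G_i$, $i<j$, such that all such choices satisfy*
$$\Big\|\sum_j y(g_j)y(g_j)^\top\Big\|\le4q/\eta .$$

**Proof.** Assume $\Omega\neq0$. Let $H$ be the current sum, and put $\Psi(u,H)=\mathrm{tr}\big(\Omega(uI-H)^{-1}\big)$. We maintain $H\prec uI$ and $\Psi(u,H)\le\eta/2$, starting from $H=0$ and $u=2q/\eta$.

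Put $u'=u+2/\eta$, $R=(u'I-H)^{-1}$ and $\Delta=\Psi(u,H)-\Psi(u',H)$. The next set is
$$\{g:\ y^\top Ry+y^\top R\Omega Ry/\Delta<1\}.$$
We have $\Delta\ge(2/\eta)\,\mathrm{tr}(\Omega R^2)\ge(2/\eta)\,\mathrm{tr}(R\Omega R\Omega)$. So each of the two terms has mean at most $\eta/2$, and Markov's inequality bounds the measure of the set. On this set $H+yy^\top\prec u'I$, and the Sherman–Morrison formula gives
$$\Psi(u',H+yy^\top)=\Psi(u',H)+\frac{y^\top R\Omega Ry}{1-y^\top Ry}\le\Psi(u,H).$$
After $q$ steps, $u=4q/\eta$. ∎

**Lemma 3** (Beigi et al., 2025). *Let $\mathcal G\subset\mathbb R^n$ have Gaussian measure at least $1-\eta\ge\frac12$. Using membership queries, a standard Gaussian $g$ can be mapped to $g'\in\mathcal G$ with $\mathbb E|g-g'|^2\le9\eta$, in expected time polynomial in $n/\eta$.*

**Proof.** We recall the argument. Given $g'_1,\dots,g'_{i-1}$, let $\nu_i$ be the conditional law of coordinate $i$ under the Gaussian measure conditioned on $\mathcal G$. Draw $N$ samples from $\nu_i$ by rejection. Averaged over the earlier coordinates, each takes at most $1/(1-\eta)$ trials. Rank $g_i$ among $N-1$ fresh standard normals, and let $g_i'$ be the sample of the same rank. Then $g'_i\sim\nu_i$.

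Two sorted standard normal samples of size $N$ have mean squared difference $O(N^{-1/2})$ per entry (Bobkov and Ledoux, 2019). With the triangle inequality and Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$, this gives
$$\mathbb E(g_i-g_i')^2\le CN^{-1/2}+4\,\mathbb E\,\mathrm{KL}\big(\nu_i\,\|\,N(0,1)\big).$$
By the chain rule, the expected divergences sum to at most $-\log(1-\eta)\le2\eta$. Take $N\ge(Cn/\eta)^2$. ∎

**Proposition 2.** *There are universal constants $c_1,q_0$ with the following property. Let $K$ be stable, and let $q_0\le q\le s$. Let $A\in\mathbb R^{n\times q}$ and $B\in\mathbb R^{n\times s}$ satisfy $A^\top KA=I$ and $B^\top KB\preceq I$. In randomized polynomial time one can find $S\in[-\frac12,\frac12]^{n\times q}$ with*
$$s_{\min}(A^\top S)\ge c_1\sqrt q,\qquad\|A^\top S\|\le\sqrt q,\qquad\|B^\top S\|\le\sqrt s .$$

**Proof.** *Step 1: a bounded map that is almost linear.* For $0<\beta\le\frac14$ put $\alpha=\beta e^{-\beta^2/2}$. With the sine taken entrywise, define
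$$\nu(g)=\alpha^{-1}\sin(\beta K^{1/2}g)-K^{1/2}g .$$
Standard normals $\xi,\xi'$ with correlation $t$ satisfy $\mathbb E[\xi'\sin\beta\xi]=\alpha t$ and $\mathbb E[\sin\beta\xi\,\sin\beta\xi']=e^{-\beta^2}\sinh(\beta^2t)$. By stability,
$$\mathbb E[\nu\nu^\top]=\sum_{j\ge1}\frac{\beta^{4j}K^{\circ(2j+1)}}{(2j+1)!}\preceq\delta^2K,\qquad\delta^2\triangleq\sum_{j\ge1}\frac{(8\beta^2)^{2j}}{(2j+1)!}.\tag{1}$$
Fix $\eta=10^{-4}$, and fix $\beta$ so small that $4\delta/\sqrt\eta\le\frac1{16}$. The vector
$$y(g)=\frac1{\sqrt2\,\delta}\Big(A^\top\nu(g),\ \sqrt{q/s}\;B^\top\nu(g)\Big)$$
satisfies the hypotheses of Lemma 2.

*Step 2: two Gaussian blocks that together are well conditioned.* Let $q_1=\lfloor q/2\rfloor$ and $q_2=\lceil q/2\rceil$. Draw the following independently: a uniformly random $q\times q$ orthogonal matrix $[Q_1,Q_2]$, where $Q_b$ has $q_b$ columns, and standard Gaussian matrices $\Xi_b\in\mathbb R^{q\times q_b}$ and $\Xi_b'\in\mathbb R^{n\times q_b}$. The matrix $O=K^{1/2}A$ has orthonormal columns. Set
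$$\Gamma_b=O\,Q_b(\Xi_b^\top\Xi_b)^{1/2}+(I-OO^\top)\Xi_b',\qquad\Gamma=[\Gamma_1,\Gamma_2].$$
By the polar decomposition, each $\Gamma_b$ on its own is a standard Gaussian matrix. The singular values of $O^\top\Gamma$ are those of $\Xi_1$ and $\Xi_2$. By (R1), for large $q_0$ and with probability at least $\frac34$, they lie in $[\sqrt q/4,\,2\sqrt q]$, and also $\|B^\top K^{1/2}\Gamma\|\le6\sqrt s$.

*Step 3: moving the columns.* Process each block separately, one column at a time. Use Lemma 3 to move column $j$ into the set $\mathcal G_j$ that Lemma 2 defines from the already moved columns of that block. This is legitimate because the column is independent of the earlier columns of its own block.

Call the result $\Gamma'$. Then $\mathbb E\|\Gamma'-\Gamma\|_F^2\le9\eta q$, so $\|\Gamma'-\Gamma\|\le\sqrt q/16$ with probability at least $\frac34$. Let $N$ be obtained by applying $\nu$ to each column of $\Gamma'$. Lemma 2, applied to both blocks, gives
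$$\|A^\top N\|\le4\delta\sqrt{q/\eta}\le\sqrt q/16,\qquad\|B^\top N\|\le\sqrt s/16 .$$

Now take
$$S=\tfrac12\sin(\beta K^{1/2}\Gamma')=\tfrac\alpha2\big(K^{1/2}\Gamma+K^{1/2}(\Gamma'-\Gamma)+N\big).$$
With probability at least $\frac12$, the three required bounds hold with $c_1=\alpha/16$. They can be checked, and we repeat until they hold. ∎

**From fractions to signs.** To *round* $S$ means to draw a sign matrix with independent entries and mean $S$. The next lemma shows that all columns can be rounded at once when the rows of $A$ are short.

**Lemma 4.** *There is a universal $L_0\ge1$ with the following property. In Proposition 2, suppose also that $K\succeq I/4$ and that every row of $A$ has squared length at most $1/L$, where $L\ge L_0$. In randomized polynomial time one can find $X\in\{\pm1\}^{n\times q}$ with*
$$A^\top XX^\top A\succeq c\,q\,\big(I+L(A^\top A)^2\big),\qquad\|B^\top X\|\le C\sqrt{Ls}.$$

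**Proof.** Note that $\|A\|,\|B\|\le2$. Let $R=K/8+E$, where $E$ is $\frac L2AA^\top$ plus the nonnegative diagonal matrix that makes $R$ a correlation matrix. Then $0\preceq E\preceq3LI$, and
$$R^{\circ j}=(K/8)^{\circ j}+E\circ\sum_{i=0}^{j-1}R^{\circ i}\circ(K/8)^{\circ(j-1-i)} .$$
The sum is positive semidefinite with diagonal at most $8/7$. So $R^{\circ j}\preceq K/8+4LI\preceq17LK$ for every $j$. The stable matrix $K'=f(R)$ therefore satisfies $R/2\preceq K'\preceq17LK$.

With $H=A^\top A$, we obtain
$$Q\triangleq A^\top K'A\ \succeq\ \tfrac1{16}I+\tfrac L4H^2\ \succeq\ \tfrac{\sqrt L}4H .$$
Apply Proposition 2 to $K'$, $A'=AQ^{-1/2}$ and $B'=B/\sqrt{17L}$, and round the result $S$ to $X$. Since $\|A'\|\le2L^{-1/4}$, estimate (R2) gives, with probability at least $\frac12$,
$$\|A'^\top(X-S)\|\le2C_0L^{-1/4}\sqrt{2q},\qquad\|B^\top(X-S)\|\le2C_0\sqrt{2s}.$$
For large $L_0$ the first bound is at most $c_1\sqrt q/2$. The square matrix $A'^\top X$ then has all singular values at least $c_1\sqrt q/2$. Equivalently, $A^\top XX^\top A\succeq c_1^2qQ/4$. The second bound gives the claim about $B$. ∎

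Short rows are produced by the rounding noise itself.

**Lemma 5.** *Let $A\in\mathbb R^{n\times q}$ have rows $a_i^\top$, with $\|A\|\le2$. Let $X\in\mathbb R^{n\times k}$ have independent entries. Suppose that, for $i$ in a set $I$, each $X_{ij}$ is a sign taking each value with probability at least $\frac14$. Let $\Pi$ be the orthogonal projection onto $\ker(X^\top A)$. With probability at least $1-4Lq\,e^{-k/32}$, every $i\in I$ with $|a_i|^2>1/L$ satisfies*
$$|\Pi a_i|^2\le|a_i|^2-\frac{k}{8L^2\|A^\top X\|^2}.$$

**Proof.** There are at most $4Lq$ such indices. Flipping $X_{ij}$ changes coordinate $j$ of $X^\top Aa_i$ by $2|a_i|^2$. So this coordinate has absolute value at least $1/L$ with probability at least $\frac14$, independently over $j$. By Hoeffding's inequality, $|X^\top Aa_i|^2\ge k/(8L^2)$ except with probability $e^{-k/32}$. Finally, $|X^\top Aa_i|\le\|A^\top X\|\,|(I-\Pi)a_i|$. ∎

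**Lemma 6.** *Let $W_0,\dots,W_T$ be matrices with columns in a Euclidean space $F_0$, and put $F_{t+1}=F_t\cap\ker W_t^\top$. Suppose that $\|W_t\|\le b$ and $s_{\min}(P_{F_t}W_t)\ge a>0$ for all $t$, where $P_{F_t}$ is the orthogonal projection onto $F_t$. Then*
$$s_{\min}([W_0,\dots,W_T])\ge b\,(1+b/a)^{-T-1}.$$

**Proof.** Let $w=\sum_tW_tz_t$. Projection onto $F_t$ removes the terms before $t$, so $a|z_t|\le|w|+b\sum_{l>t}|z_l|$. Backward induction gives $|w|+b\sum_l|z_l|\le(1+b/a)^{T+1}|w|$. ∎

**Proof of Theorem 1.** Let $K=f((Y+I)/2)$. It is stable, and $K\succeq(Y+I)/4$. The claim is invariant under multiplying $V$ on the right by an invertible matrix, so assume $V^\top KV=I$. Then $\|V\|\le2$, and it suffices to achieve $s_{\min}(V^\top X)\ge c\sqrt m$.

Fix $\gamma\in(0,\frac12)$ with $2C_0\sqrt{2\gamma}\le c_1/2$, and put
$$C_2=1+2\sqrt2\,C_0,\qquad T=\lceil64C_2^2L_0^2/\gamma\rceil .$$
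Suppose first that $m\ge m_0$, where $m_0$ is a universal constant that is large in terms of these.

*The first $T$ rounds.* Let $F_0=\mathbb R^m$. In round $t<T$, let $q=\dim F_t\ge(1-\gamma)^Tm$. Let $E_t$ have as columns an orthonormal basis of $F_t$. Apply Proposition 2 with $A=VE_t$ and $B=V$. Keep the first $k=\lfloor\gamma q\rfloor$ columns, call them $S_t$, and round them to $X_t$.

Let $Q$ have as columns an orthonormal basis of the range of $A^\top S_t$. This range has dimension only $k$, so (R2) gives
$$\|(AQ)^\top(X_t-S_t)\|\le2C_0\sqrt{2k}\le c_1\sqrt q/2 .$$
Together with two further uses of (R2), this yields
$$s_{\min}(A^\top X_t)\ge c_1\sqrt q/2,\qquad\|A^\top X_t\|\le C_2\sqrt q,\qquad\|V^\top X_t\|\le C_2\sqrt m .\tag{2}$$
With probability at least $\frac12$, both (2) and the conclusion of Lemma 5 with $L=L_0$ hold. Repeat until they do, and set $F_{t+1}=F_t\cap\ker(X_t^\top V)$. This space has dimension $q-k$.

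*The last round.* Let $v_i^\top$ be row $i$ of $V$. Row $i$ of $VE_t$ has squared length $|P_{F_t}v_i|^2$, which is at most $4$ and is nonincreasing in $t$. While it exceeds $1/L_0$, it falls by at least $\gamma/(16L_0^2C_2^2)$ per round. Hence all rows of $VE_T$ have squared length at most $1/L_0$.

Lemma 4, with $A=VE_T$ and $B=V$, now supplies a block $X_T$ with $\dim F_T$ columns such that
$$s_{\min}(E_T^\top V^\top X_T)\ge c\sqrt m,\qquad\|V^\top X_T\|\le C\sqrt m .$$
The matrix $X=[X_0,\dots,X_T]$ has exactly $m$ columns. Since $T$ is a universal constant, Lemma 6 with $W_t=V^\top X_t$ gives $s_{\min}(V^\top X)\ge c\sqrt m$.

*The case $m<m_0$.* Round $\sin(\beta K^{1/2}g)$ to a sign vector $x$, and put $w=V^\top x$. By (1),
$$\mathbb E[ww^\top]\preceq\alpha^2(1+\delta^2)I+V^\top V\preceq5I .$$
For a unit vector $v$, the variable $\xi=v^\top V^\top K^{1/2}g$ is standard normal, and $\mathbb E[\xi\,v^\top w]=\alpha$. Hölder's inequality gives
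$$\alpha\le\alpha/2+\sqrt5\cdot3^{1/4}\,\mathbb P(|v^\top w|>\alpha/2)^{1/4}.$$
By Chebyshev's inequality, with probability at least $c$ we have both $|v^\top w|>\alpha/2$ and $|w|\le C\sqrt m$. Choose $m$ single columns in this way, taking $v\in F_t$ at step $t$, and apply Lemma 6. ∎

## 4. Sequential Problem

We now require each subject to be assigned on arrival.

### 4.1. The Optimal Order

**Theorem 5.** *Suppose that Assumption 2 holds.*

1. *A randomized polynomial-time sequential policy achieves $\mathrm{Eff}(X)\ge c\,d^2/n$ with probability at least $1-Ce^{-cd}$.*
2. *For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that every sequential policy has $\mathrm{Eff}(X)\le C_\varepsilon\,(r+m^2/n)$ with probability at least $1-\varepsilon$.*

*Thus the optimal order is $m^2/n$ whenever $r\le m^2/n$. This includes every saturated experiment with $m\ge\sqrt n$.*

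The policy has three phases. If $p$ is much larger than $d$, it first gives identical treatments to all but $2(d+1)$ subjects. It then randomizes. Finally, it uses a constant multiple of $d$ subjects to cover the directions that are still unidentified. Part 1 is proved next, and part 2 in Appendix C.

### 4.2. Proof of Theorem 5, Part 1

**Lemma 7.** *Let $\mathcal E\subset\mathbb R^s$ be a subspace of codimension at most one. Let $0\le p'\le2s$ and $N=\dim\mathcal E+p'$, and let $G'\in\mathbb R^{N\times p'}$ be standard Gaussian. The rows of $X'\in\{\pm1\}^{N\times s}$ can be chosen in randomized polynomial time, each from the earlier rows of $G'$, so that with probability at least $1-Ce^{-cs}$,*
$$\|X'\|\le C\sqrt s,\qquad|X'a+G'b|\ge c\sqrt s\,|(a,b)|\quad\text{for all }a\in\mathcal E,\ b\in\mathbb R^{p'}.$$

**Proof.** We may assume that $s$ is large. We use a bounded number of events, each failing with probability at most $Ce^{-cs}$. Let $L$ be a large constant, fixed below, and let $F_0=\mathcal E\times\mathbb R^{p'}$.

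In round $t<T$, let $A_t\in\mathbb R^{(s+p')\times q_t}$ have as columns an orthonormal basis of $F_t$. Give uniformly random signs to the next $\lfloor\gamma_0q_t\rfloor$ subjects. Let the columns of $W_t$ be their rows in $[X',G']$, and set $F_{t+1}=F_t\cap\ker W_t^\top$. By (R3), the singular values of $A_t^\top W_t$ lie in $[\sqrt{q_t}/2,\,2\sqrt{q_t}]$.

By Lemma 5, after a constant number $T=T(L)$ of rounds, the first $s$ rows of $A_T$ have squared length at most $1/L$. We also take $T$ large enough that $q\triangleq q_T\le s/2$.

At least $p'+s/4$ subjects have now been assigned. By (R1) and (R2), their Gaussian block has $s_{\min}\ge c\sqrt s$ and their sign block has norm at most $C\sqrt s$. Hence $|(a,b)|\le C_3|a|$ on $F_T$, where $C_3$ does not depend on $L$.

The top $s\times q$ block $\bar A$ of $A_T$ therefore has singular values in $[1/C_3,1]$. The matrix $A=\bar A(\bar A^\top\bar A)^{-1/2}$ has orthonormal columns, and its rows have squared length at most $C_3^2/L$. Lemma 4, with $K=B=I_s$, gives $X''\in\{\pm1\}^{s\times q}$ such that
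$$s_{\min}(\bar A^\top X'')\ge c\sqrt{Lq},\qquad\|X''\|\le C\sqrt{Ls},$$
with $c,C$ independent of $L$.

Assign the columns of $X''$ to the last $q$ subjects, and define $W_T$ as before. By (R2), their covariates contribute a matrix of norm at most $C_0\sqrt{2q}$ to $A_T^\top W_T$. Fix $L$ so large that $s_{\min}(A_T^\top W_T)\ge\sqrt q$. Lemma 6, applied to the blocks $P_{F_0}W_t$, bounds the smallest singular value of a map between two $N$-dimensional spaces from below by $c\sqrt s$. Transposing gives the claim. ∎

To prove part 1, we may take $m=d$ and assume that $d$ is large. Put $s=d+1$ and $\tilde X=[\mathbf 1,X]$. It suffices to show that
$$|\tilde Xa+Gb|\ge c\,\frac s{\sqrt n}\,|a|\qquad\text{for all }a\in\mathbb R^s,\ b\in\mathbb R^{p-1}.\tag{3}$$
We may treat all $s$ columns of $\tilde X$ as free, because our rule chooses the row $\tilde x_k$ before seeing $g_k$. To restore the intercept, use the row $\tilde x_{k,1}\tilde x_k$, and report $\tilde x_{k,1}g_k$ to the rule. The reported vectors are again i.i.d. standard Gaussian, and changing the sign of a row does not affect (3).

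If $p-1\le2s$, apply Lemma 7 with $\mathcal E=\mathbb R^s$ and $G'=G$.

Otherwise, give the row $\mathbf 1_s^\top$ to the first $h=p-1-s>s$ subjects. Let $G_1$ hold their covariates, and let $G_2$ hold those of the remaining $2s$ subjects. Let $O$ have as columns an orthonormal basis of $\ker G_1$. Put $w=G_1^+\mathbf 1_h$, where $G_1^+$ is the pseudoinverse. Given $G_1$, the matrix $G'=G_2[O,\,w/|w|]$ is a $2s\times(s+1)$ standard Gaussian matrix whose rows are revealed in order. Assign the remaining subjects by Lemma 7 with $\mathcal E=\mathbf 1_s^\perp$.

With probability $1-Ce^{-cs}$,
$$|w|\ge\frac{\sqrt h}{\|G_1\|}\ge\frac15,\qquad\|G_2G_1^+\|\le\|G_1^+\|_F+C\sqrt s\,\|G_1^+\|\le C\sqrt{n/s}.$$
Here we use (R1) and the Gaussian bounds of Halko et al. (2011, Section 10). These include $\|G_1^+\|_F\le C\sqrt{h/s}$ and $\|G_1^+\|\le C\sqrt{h+s}/s$, with the stated probability.

Write $a=a'+\tau\mathbf 1_s/s$ with $a'\in\mathcal E$. The first $h$ entries of $\tilde Xa+Gb$ form the vector $e=\tau\mathbf 1_h+G_1b$. Thus $b=G_1^+e-\tau w+Ob'$ for some $b'$. The remaining entries form the vector
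$$e'=\big[X'a'+G_2(Ob'-\tau w)\big]+\tau X'\mathbf 1_s/s+G_2G_1^+e .$$
By Lemma 7, the bracket has length at least $c\sqrt s\,(|a'|+|\tau|)$, and the second term has length at most $C|\tau|$. For large $s$,
$$|e'|+C\sqrt{n/s}\,|e|\ge c\sqrt s\,|a| ,$$
which implies (3). ∎

## 5. Conclusion

In the additive linear model, every degree of freedom left by the covariates can carry its own A-B test. A design within a constant factor of the best one can be computed for any sample of subjects. With Gaussian covariates, each test then has the order of efficiency it would have with no covariates and no competing tests. When the number of tests is proportional to $n$, this order is also attainable sequentially.

Several questions remain open.

1. **Constants.** What is the best constant in Theorem 1? A practical version of the algorithm would need far fewer rounds.
2. **The sequential problem away from saturation.** The two bounds in Theorem 5 need not match when $r$ is much larger than $m^2/n$. Both also rely on Gaussian covariates.
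3. **Richer treatments.** We have not treated interactions between tests, or a single factor with many levels.

## A. Approximation Guarantee

**Proof of Theorem 2.** Write $\lambda_i=\lambda_i(mU^\top YU)$. Define
$$\tau=\min_{0\le k<m}\frac1{m-k}\sum_{i=k+1}^d\lambda_i,\qquad\mu_i^*=\max\{\lambda_i,\tau\}\quad(i\le m),$$
and let $k^*$ attain the minimum.

*Comparison with $\mu$.* For $k\le k^*$,
$$\sum_{i=k+1}^m\mu_i^*\ge\sum_{i=k+1}^{k^*}\lambda_i+(m-k^*)\tau=\sum_{i=k+1}^d\lambda_i\ge\sum_{i=k+1}^m\mu_i .$$
For $k>k^*$, the average of $\mu_{k+1},\dots,\mu_m$ is at most that of $\mu_{k^*+1},\dots,\mu_m$, which is at most $\tau$. So every tail sum of $\mu^*$ is at least the corresponding tail sum of $\mu$. By weak majorization, $\mu^*$ dominates a convex combination of permutations of $\mu$. Hence $\Phi(\mu^*)\ge\Phi(\mu)$.

*Reduction.* It suffices to find a correlation matrix $\bar Y$ with
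$$\lambda_i(mU^\top\bar YU)\ge\frac{c\,\mu_i^*}{\min\{r,\log n\}},\qquad i\le m.\tag{4}$$
Indeed, let $E$ hold the top $m$ eigenvectors of $U^\top\bar YU$, and apply Theorem 1 to $V=UE$ and $\bar Y$. Then $M(X)\succeq X^\top VV^\top X$, and this matrix has the same eigenvalues as $V^\top XX^\top V$.

*The factor $r$.* We have $r\lambda_m\ge\sum_{i\ge m}\lambda_i\ge\tau$. So $\bar Y=Y$ loses at most a factor $r$.

*The factor $\log n$.* Let $k$ be the number of $\lambda_i$ that are at least $\gamma_0\tau$. If $k\ge m$, take $\bar Y=Y$ again. Otherwise put $h=m-k$. For each $\lambda_i>0$, with unit eigenvector $e_i$, let $w_i=\sqrt{m/\lambda_i}\,YUe_i$. Then
$$\sqrt m\,U^\top w_i=\sqrt{\lambda_i}\,e_i,\qquad\sum_iw_iw_i^\top\preceq Y .$$
The second relation holds because the vectors $\sqrt{m/\lambda_i}\,Y^{1/2}Ue_i$ are orthonormal.

Let $W_1$ hold the first $k$ of the $w_i$ and let $W_2$ hold the rest. Put $W=[W_1,\ W_2\Gamma/\sqrt h]$, where $\Gamma$ is standard Gaussian with $h$ columns. The eigenvalues beyond the $k$th sum to at least $h\tau$, and each is below $\gamma_0\tau$. So (R3) applies to the diagonal matrix of their square roots. It gives
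$$\lambda_m(mU^\top WW^\top U)\ge\gamma_0\tau$$
with probability at least $1-e^{-2}$.

By a chi-squared tail bound, all rows of $W$ have squared length at most $C\log n$ with probability at least $\frac34$. Repeat until both events hold. Complete $WW^\top/(C\log n)$ to a correlation matrix $Y'$ by adding a nonnegative diagonal. Then $\bar Y=(Y+Y')/2$ loses at most a factor $C\log n$. The better of the two constructions satisfies (4). ∎

## B. Hardness Away from Saturation

We use the theorem of Brieden (2002) that it is NP-hard to approximate the Euclidean width of a finite set of rational points within any constant factor, when the dimension is part of the input.

**Proof of Theorem 3.** Let the rows of $B\in\mathbb Q^{N\times D}$ be the pairwise differences of the points. We may assume that $B$ has rank $D$. Put $\Pi=I-BB^+$. The reciprocal of the width is
$$\varrho=\max\{|z|:\|Bz\|_\infty\le1\}=\max\{|B^+x|:\ x\in[-1,1]^N,\ \Pi x=0\}.$$
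Rescale so that $\frac12\le\|B^+\|\le1$. Then $\frac12\le\varrho\le\sqrt N$. Set
$$m=N-D+1,\quad d=N+D,\quad V=[N\Pi,\ (B^+)^\top],\quad\delta=\frac1{2d},\quad R=N^2/\delta^2 .$$

Form $\tilde U$ by stacking $R$ copies of $V/R$, then $R$ copies of $-V/R$, then $\delta I_d$ and $-\delta I_d$. We have $\tilde U^\top\mathbf 1=0$. Since $\|V\|\le N$, we also have $2\delta^2I\preceq\tilde U^\top\tilde U\preceq4\delta^2I$. Let $Z$ be a rational basis of $\ker\tilde U^\top$ whose first column is $\mathbf 1$. This instance has polynomial size, and with $\tilde M=X^\top\tilde U\tilde U^\top X$,
$$\tilde M/(4\delta^2)\preceq M(X)\preceq\tilde M/(2\delta^2).$$

*Upper bound.* For any design, $\tilde U^\top X=2(V^\top X_1+\delta X_2)$, where $X_1$ and $X_2$ have entries in $[-1,1]$. Since $\Pi$ has rank $m-1$, some unit vector $a$ satisfies $\Pi X_1a=0$. As $X_1a/\sqrt m\in[-1,1]^N$, we get $|V^\top X_1a|\le\sqrt m\,\varrho$. Also $\delta|X_2a|\le\delta\sqrt{dm}\le\sqrt m\,\varrho$. Thus $\lambda_m(\tilde M)\le16m\varrho^2$.

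*Lower bound.* Let $x^*$ attain $\varrho$, and let $Y=(x^*x^{*\top}+I)/2$. The matrix $V^\top YV$ is block diagonal. It has $m-1$ eigenvalues equal to $N^2/2\ge m\varrho^2/2$, and another that is at least $\varrho^2/2$.

Copy $Y$ over the $2R$ blocks with the matching signs, and use the identity on the last $2d$ subjects. This gives a correlation matrix $\tilde Y$ with $\tilde U^\top\tilde Y\tilde U\succeq4V^\top YV$. Apply Theorem 1 on its top $m$ eigenvectors, as in Appendix A. The resulting $\tilde M$ has $m-1$ eigenvalues at least $cm^2\varrho^2$, and its last eigenvalue is at least $cm\varrho^2$.

The harmonic mean of the eigenvalues is at most $m\lambda_m$. So, up to universal constants, the E-optimal value is $m\varrho^2/\delta^2$ and the A-optimal value is $m^2\varrho^2/\delta^2$. A constant-factor approximation of either one approximates the width within a constant factor. ∎

## C. Upper Bound for Sequential Policies

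We follow the space of parameter directions that are not yet identified. The idea is that no policy can remove the treatment coordinates from this space much faster than the covariate coordinates.

**Proof of Theorem 5, part 2.** Let $N=m+p-1=n-r$. Fix a small $\beta>0$ and a large $j_0$, both depending only on $\varepsilon$, and put
$$j=\lceil r+m^2/n+j_0\rceil .$$
If $j\ge N$, then $\mathrm{Eff}\le n\le2j$ and we are done. So assume $j<N$.

*Step 1: a potential.* Let $\mathcal N_N=\mathbb R^m\times\mathbb R^{p-1}$. Given $\mathcal N_t$, let $\mathcal N_{t-1}$ be a hyperplane of it that is orthogonal to the row $(x_k,g_k)$, where $k=N-t+1$. Thus $\dim\mathcal N_t=t$.

For $\omega>0$, the rescaled space $\{(a/\sqrt\omega,b):(a,b)\in\mathcal N_t\}$ has an orthonormal basis
$$\big(\sqrt{h_i}\,e_i,\ \sqrt{1-h_i}\,e_i'\big),\qquad i\le t,\quad h_i\in[0,1].\tag{5}$$
Here the $e_i$ with $h_i>0$ are orthonormal, and so are the $e'_i$ with $h_i<1$. This follows by diagonalizing the squared length of the first component. As $\omega$ varies, the odds $h_i/(1-h_i)$ are proportional to $1/\omega$. Define
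$$\omega_t=\frac{\beta(t+m)}n,\qquad\bar\phi_t=\frac{mt}{t+2m},\qquad\eta_t=t^{-1/4}+\sqrt{m\omega_t/\bar\phi_t}.$$
Let $\phi_t=\sum_ih_i$, computed for $\mathcal N_t$ at $\omega=\omega_t$, and let $\psi_t=\phi_t/\bar\phi_t$. Then $\phi_N=m$, so $\psi_N\ge1$. Also $\frac13\min\{m,t\}\le\bar\phi_t\le t/2$.

We have $m\omega_t/\bar\phi_t\le C\beta\,(t/n+m^2/(nt))$ and $j\ge m^2/n$. Therefore
$$\max_{j<t\le N}\eta_t+\sum_{j<t\le N}\frac{\eta_t}t\le C\big(j_0^{-1/4}+\sqrt\beta\big).\tag{6}$$

*Step 2: one arrival.* Condition on the past. Take the basis (5) for $\mathcal N_t$ at the new value $\omega_{t-1}$, and put
$$\tilde\phi=\sum_ih_i,\qquad v=\sum_ih_i(1-h_i)\le\tilde\phi\,(1-\tilde\phi/t).$$
At the old value $\omega_t$, the weight $h_i$ was $h_i\big/\big(1+\frac{1-h_i}{t+m-1}\big)$. Hence
$$\phi_t+\frac v{t+m}\le\tilde\phi\le\Big(1+\frac1t\Big)\phi_t .\tag{7}$$

The new row, rescaled to $(\sqrt{\omega_{t-1}}\,x_k,\,g_k)$, has coordinates $\zeta_i=\sqrt{h_i}\,u_i+\sqrt{1-h_i}\,\xi_i$ along the basis. The $\xi_i$ are independent standard normals. The vector $u$ is controlled by the policy and may depend on $\xi$, but $|u|^2\le m\omega_t$. We have $\phi_{t-1}=\tilde\phi-D$, where $0\le D\le1$ and, if $\zeta\ne0$,
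$$D=\frac{\sum_ih_i\zeta_i^2}{\sum_i\zeta_i^2}.$$

Suppose that $\tilde\phi\le t/2$. Put $S_1=\sum_ih_i(1-h_i)\xi_i^2$ and $S_2=\sum_i(1-h_i)\xi_i^2$. The numerator of $D$ is at most $(\sqrt{S_1}+|u|)^2$, where $\mathbb ES_1=v\le3\bar\phi_t$ and $\mathbb ES_1^2\le3v^2$.

Except with probability $e^{-\sqrt t/8}$, we have $S_2\ge(1-t^{-1/4})(t-\tilde\phi)$. In that case the denominator is at least $(\sqrt{S_2}-|u|)^2\ge(1-C\eta_t)(t-\tilde\phi)$. Using $D\le1$ on the exceptional event, we obtain
$$\mathbb ED\le\frac v{t-\tilde\phi}+\frac{C\eta_t\bar\phi_t}t,\qquad\mathbb ED^2\le\frac{C\bar\phi_t^2}{t^2}.\tag{8}$$
Moreover,
$$\frac{\bar\phi_{t-1}}{\bar\phi_t}=1-\frac1t+\frac1{t+2m}+O(t^{-2}).\tag{9}$$
By (7), (8) and (9), $\mathbb E(\psi_{t-1}-\psi_t)^2\le C/t^2$.

If in addition $\psi_t<\frac12$, then $\tilde\phi\le\bar\phi_t$, and so $1-\tilde\phi/t\ge(t+m)/(t+2m)$. In this case
$$v\Big(\frac1{t-\tilde\phi}-\frac1{t+m}\Big)\le\frac{\tilde\phi}t-\frac{\tilde\phi\,(1-\tilde\phi/t)}{t+m}\le\tilde\phi\Big(\frac1t-\frac1{t+2m}\Big).$$
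With (7), (8) and (9), this gives $\mathbb E\psi_{t-1}\ge\psi_t-C\eta_t/t$.

*Step 3: summation.* Let $\chi(\psi)=(\frac12-\psi)_+^2$. For $\psi,\psi'\ge0$,
$$\chi(\psi')\le\chi(\psi)+\chi'(\psi)(\psi'-\psi)+(\psi'-\psi)^2 .$$
Here $\chi'(\psi)\in[-1,0]$, and it vanishes for $\psi\ge\frac12$. If $\tilde\phi\le t/2$, Step 2 gives
$$\mathbb E\chi(\psi_{t-1})\le\chi(\psi_t)+C\eta_t/t .$$
If $\tilde\phi>t/2$, then $\phi_{t-1}\ge t/2-1\ge\bar\phi_{t-1}/2$, so $\chi(\psi_{t-1})=0$ and the same bound holds.

Sum over $t$, using $\chi(\psi_N)=0$ and (6). For suitable $\beta$ and $j_0$, Markov's inequality shows that, with probability at least $1-\varepsilon/2$,
$$\phi_j\ge\bar\phi_j/4\ge\min\{m,j\}/12 .\tag{10}$$

*Step 4: the last subjects.* Let $J$ be the set of the last $j+r\le2j$ subjects. Let $P_G\succeq P$ be the orthogonal projection onto $\ker G^\top$, and let $P_{JJ}$ be its principal submatrix on $J$. The matrix $P_G$ is a uniformly random projection of rank $d+1=m+r$. Concentration on the sphere and a net of the unit sphere of $\mathbb R^J$ give $\mathbb E\|P_{JJ}\|\le C(m+j)/n$.

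Take the basis (5) for $\mathcal N_j$ at $\omega_j$. For each of the at most $\min\{m,j\}$ indices with $h_i>0$, put
$$a_i=\sqrt{\omega_jh_i}\,e_i,\qquad b_i=\sqrt{1-h_i}\,e_i' .$$
The vector $Xa_i+Gb_i$ vanishes outside $J$. Writing $X_J$ and $G_J$ for the rows in $J$, we get
$$\mathrm{Eff}(X)\,|a_i|^2\le|P_G(Xa_i+Gb_i)|^2\le2\|P_{JJ}\|\big(|X_Ja_i|^2+|G_Jb_i|^2\big).$$

Now sum over $i$. We have $\sum_i|a_i|^2=\omega_j\phi_j$ and $\sum_i|X_Ja_i|^2\le\omega_j\|X_J\|_F^2\le2jm\,\omega_j$. Since $G_J$ is independent of the $b_i$, we also have $\mathbb E\sum_i|G_Jb_i|^2\le2j\min\{m,j\}$. By (10) and two uses of Markov's inequality, with probability at least $1-\varepsilon$,
$$\mathrm{Eff}(X)\le C_\varepsilon\,\frac{m+j}n\Big(\max\{m,j\}+\frac j{\omega_j}\Big)\le C_\varepsilon\Big(\frac{(m+j)^2}n+\frac j\beta\Big).$$
Since $j\le n$, the right side is at most a constant depending only on $\varepsilon$ times $r+m^2/n$. ∎
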